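# A short convergence proof for a bundle-type method for nonsmooth DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Neder proved that every accumulation point of their bundle-type method for minimizing a difference $g-h$ of finite convex functions on $\mathbb R^n$ is a critical point. We give a simpler, self-contained proof. Evaluating $g$ at $x+u$ and $h$ at the reflected point $x-u$ cancels the subgradient used by the method. This leaves one inequality between consecutive iterates that involves only function values, and the theorem follows by continuity and an elementary test for criticality. The same estimate helps to show that the method can stop, or remain in its inner loop, only at a critical point. Uniform convexity is not required.

**Keywords** DC optimization · Bundle method · Global convergence · Critical points

## 1 Introduction

We consider the DC program

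$$\min_{x\in\mathbb R^n}\ f(x):=g(x)-h(x), \tag{1.1}$$

where $g,h:\mathbb R^n\to\mathbb R$ are convex and need not be differentiable. Nothing else is assumed unless stated. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\neq\emptyset$.

The classical DC algorithm linearizes $h$ at the current iterate and minimizes the resulting convex function. Bundle methods for (1.1) use cutting-plane models instead, see [1, 3, 6]. Kanzow and Neder [7] combine the two ideas. They apply a convex bundle method to the linearized problem, interrupt it at its first serious step, and add a line search. Their main result [7, Theorem 3.6] states that all accumulation points of the iterates are critical.

Their proof constructs a common subgradient as a limit. A telescoping sum shows that the search directions and linearization errors tend to zero. Local boundedness of $\partial h$ gives a further subsequence along which the subgradients converge. The limit is then shown to lie in $\partial h(x^*)$, by closedness, and in $\partial g(x^*)$, through an $\epsilon$-subgradient inequality. The other proofs we know for nonsmooth $h$ of this generality also pass to a limit of subgradients, see [2, Sect. 4.1], [13, Sect. 4.2] and, most recently, [8, Theorem 3.5]. The simple analysis of the DC algorithm in [4] concerns gradient norms. Closer to our approach is [10, Proposition 11], where the limit is taken in an inequality with a fixed comparison point. There, however, $h$ is a maximum of finitely many smooth convex functions, so the gradients of the pieces converge with the iterates.

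We eliminate the subgradients before taking any limit. Define

$$\Psi(x,u):=g(x+u)-g(x)+h(x-u)-h(x)+\tfrac14\|u\|^2. \tag{1.2}$$

A point $x$ is critical exactly when $\Psi(x,\cdot)\ge0$, and each step of the method satisfies

$$f(x^{l+1})\le f(x^l)+\mu\,\Psi(x^l,u)\qquad\forall u\in\mathbb R^n,$$

where $\mu>0$ is the line search parameter. Since $f$ and $\Psi$ are continuous, the theorem follows at once. The proof needs no summation, no second subsequence, and neither boundedness nor closedness of a subdifferential. The test for criticality is classical convex analysis. Our contribution is its use in the displayed inequality, which we have not seen elsewhere.

Section 2 proves the test and one estimate for the bundle method. Section 3.1 proves the main theorem. Section 3.2, which that proof does not use, treats null steps and termination. Section 4 contains some final remarks.

## 2 Preliminaries

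### 2.1 Tools from convex analysis

For a convex function $\phi:\mathbb R^n\to\mathbb R$ and $\epsilon\ge0$, the set $\partial_\epsilon\phi(x)$ consists of all $s$ with $\phi(x+u)\ge\phi(x)+s^Tu-\epsilon$ for every $u$, and $\partial\phi:=\partial_0\phi$. We quote only two facts: a finite convex function on $\mathbb R^n$ is continuous [11, Corollary 10.1.1], and it has a subgradient at every point [11, Theorem 23.4].

**Lemma 2.1** *A point $x$ is critical if and only if $\Psi(x,u)\ge0$ for all $u\in\mathbb R^n$.*

*Proof* If $s\in\partial g(x)\cap\partial h(x)$, then $\Psi(x,u)\ge s^Tu-s^Tu=0$.

Conversely, let $\Psi(x,\cdot)\ge0$ and consider the jointly convex function

$$F(z,u):=g(x+z+u)-g(x)+h(x-u)-h(x).$$

Since $F(0,0)=0$, we have $F(0,u)\ge F(0,tu)/t\ge-\frac t4\|u\|^2$ for all $t\in(0,1)$, so $F(0,\cdot)\ge0$. The function $p(z):=\inf_uF(z,u)$ therefore satisfies $p(0)=0$. It is finite because $F(z,u)+F(-z,0)\ge2F(0,u/2)\ge0$, and it is convex as a partial infimum of a convex function. Take $s\in\partial p(0)$. The choices $u=0$ and $u=-z$ give

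$$s^Tz\le p(z)\le\min\{g(x+z)-g(x),\ h(x+z)-h(x)\}\qquad\forall z\in\mathbb R^n,$$

so $s\in\partial g(x)\cap\partial h(x)$. □

The lemma is also immediate from the sum rule [11, Theorem 23.8], by which the subdifferential of $\Psi(x,\cdot)$ at $0$ is $\partial g(x)-\partial h(x)$. The direct proof above is the standard computation for an exact infimal convolution, cf. [5, Chapter D].

### 2.2 The bundle method

The following is [7, Algorithm 2.1], applied to the linearized problem and run up to its first serious step. The center $x$ stays fixed during this time.

**Algorithm 2.2** (Bundle method) The input is $x\in\mathbb R^n$, $s\in\partial h(x)$ and $m\in(0,1)$. Put $\phi(y):=g(y)-s^Ty$.

- **(B.0)** Pick $v^0\in\partial\phi(x)$ and put $\alpha_0:=0$, $J_0:=\{0\}$, $k:=0$.
- **(B.1)** Let $\lambda^k$ minimize $\frac12\big\|\sum_{j\in J_k}\lambda_jv^j\big\|^2+\sum_{j\in J_k}\lambda_j\alpha_j$ subject to $\lambda\ge0$ and $\sum_{j\in J_k}\lambda_j=1$. Put
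$$d^k:=-\sum_{j\in J_k}\lambda_j^kv^j,\qquad\epsilon_k:=\sum_{j\in J_k}\lambda_j^k\alpha_j,\qquad\zeta_k:=-\|d^k\|^2-\epsilon_k.$$
- **(B.2)** If $\zeta_k=0$, stop.
- **(B.3)** If $\phi(x+d^k)\le\phi(x)+m\zeta_k$, return $(d^k,\zeta_k)$ (*serious step*).
- **(B.4)** Otherwise (*null step*) pick $v^{k+1}\in\partial\phi(x+d^k)$ and put
$$\alpha_{k+1}:=\phi(x)-\phi(x+d^k)+(v^{k+1})^Td^k,\qquad J_{k+1}:=\{j\in J_k\mid\lambda_j^k>0\}\cup\{k+1\}.$$
Increase $k$ by one and return to (B.1).

The subgradient inequality for $v^j$ reads $\phi(x+u)\ge\phi(x)+(v^j)^Tu-\alpha_j$ for all $u$. Taking $u=0$ shows $\alpha_j\ge0$, hence $\epsilon_k\ge0$ and $\zeta_k\le0$. Averaging with the weights $\lambda_j^k$ gives the usual aggregate inequality (cf. [9])

$$g(x+u)-g(x)\ge(s-d^k)^Tu-\epsilon_k\qquad\forall u\in\mathbb R^n. \tag{2.1}$$

**Lemma 2.3** *In every iteration of Algorithm 2.2, $\zeta_k\le\Psi(x,u)$ holds for all $u\in\mathbb R^n$.*

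*Proof* Add $h(x-u)-h(x)\ge-s^Tu$ to (2.1). The terms containing $s$ cancel, and

$$\Psi(x,u)\ge-(d^k)^Tu-\epsilon_k+\tfrac14\|u\|^2=\zeta_k+\big\|d^k-\tfrac12u\big\|^2\ge\zeta_k.\qquad\square$$

## 3 Convergence of the DC bundle algorithm

### 3.1 Algorithm and main theorem

We now recall [7, Algorithm 3.1]. The index $l$ counts outer iterations, while $k$ is reserved for the bundle method.

**Algorithm 3.1** (DCBA)

- **(S.0)** Fix $x^0\in\mathbb R^n$, $\beta,m\in(0,1)$ and $\mu\in(0,m]$, and put $l:=0$.
- **(S.1)** Pick $s^l\in\partial h(x^l)$.
- **(S.2)** Run Algorithm 2.2 with $x=x^l$ and $s=s^l$. If it stops in (B.2), stop. If it takes a serious step, call its output $(d^l,\zeta_l)$.
- **(S.3)** Pick $\bar\tau_l\ge1$, and let $\tau_l$ be the largest $\tau\in\{\bar\tau_l\beta^j\mid j\in\mathbb N_0\}\cup\{1\}$ with
$$f(x^l+\tau d^l)\le f(x^l)+\mu\tau^2\zeta_l.$$
- **(S.4)** Put $x^{l+1}:=x^l+\tau_ld^l$, increase $l$ by one and return to (S.1).

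As observed in [7, Lemma 3.4], the value $\tau=1$ passes the test in (S.3). Indeed, $s^l\in\partial h(x^l)$, the test (B.3) and $\zeta_l\le0$ give

$$f(x^l+d^l)-f(x^l)\le g(x^l+d^l)-g(x^l)-(s^l)^Td^l\le m\zeta_l\le\mu\zeta_l.$$

Only finitely many candidates exceed $1$, so $\tau_l$ exists and $\tau_l\ge1$. Consequently,

$$f(x^{l+1})\le f(x^l)+\mu\zeta_l\le f(x^l). \tag{3.1}$$

This is all we need for the main result of [7].

**Theorem 3.2** *Let $g,h:\mathbb R^n\to\mathbb R$ be convex, and let Algorithm 3.1 generate an infinite sequence $\{x^l\}$. Then each accumulation point of $\{x^l\}$ is critical for $f=g-h$.*

*Proof* Let $x^l\to x^*$ along a subsequence $L$, and fix $u\in\mathbb R^n$. The values $f(x^l)$ are nonincreasing and tend to $f(x^*)$ along $L$, so none of them lies below $f(x^*)$. By (3.1) and Lemma 2.3,

$$f(x^*)\le f(x^{l+1})\le f(x^l)+\mu\,\Psi(x^l,u)\qquad\forall l\in\mathbb N_0.$$

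Along $L$, the right-hand side tends to $f(x^*)+\mu\Psi(x^*,u)$. Hence $\Psi(x^*,u)\ge0$, and $x^*$ is critical by Lemma 2.1. □

### 3.2 Null steps and termination

It remains to consider runs with only finitely many outer iterates. For these, [7] assumes that $g$ is uniformly convex and quotes the convergence theory of the convex bundle method. The following short argument suffices instead. It is the classical one for null steps and goes back to Wolfe [12] and Kiwiel [9].

**Lemma 3.3** *If Algorithm 2.2 performs infinitely many null steps, then $\zeta_k\to0$.*

*Proof* Let $w_k:=\frac12\|d^k\|^2+\epsilon_k\ge0$ be the optimal value in (B.1). For $t\in[0,1]$, the weights $(1-t)\lambda_j^k$ on the retained indices and $t$ on the index $k+1$ are feasible for the next quadratic program. Writing $d:=d^k$ and $v:=v^{k+1}$, we obtain

$$\begin{aligned}
w_{k+1}&\le\tfrac12\|t(v+d)-d\|^2+(1-t)\epsilon_k+t\alpha_{k+1}\\
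&=w_k+t\big(\zeta_k+\alpha_{k+1}-v^Td\big)+\tfrac12t^2\|v+d\|^2\\
&\le w_k+t(1-m)\zeta_k+\tfrac12t^2\|v+d\|^2,
\end{aligned}$$

because $\alpha_{k+1}-v^Td=\phi(x)-\phi(x+d)<-m\zeta_k$ at a null step.

The case $t=0$ shows that $\{w_k\}$ is nonincreasing, hence convergent, and that $\|d\|^2\le2w_0$. If $v\ne0$, then $\|v\|\le\phi(x+d+v/\|v\|)-\phi(x+d)$. Since $\phi$ is bounded on bounded sets, it follows that $\|v+d\|\le M$ with $M$ independent of $k$. Thus, for each $t\in(0,1]$,

$$(1-m)|\zeta_k|\le\frac{w_k-w_{k+1}}t+\frac{tM^2}2.$$

Let first $k\to\infty$ and then $t\downarrow0$. □

**Proposition 3.4** *If the call in (S.2) stops in (B.2) or never ends, then $x^l$ is critical. At every noncritical iterate, Algorithm 3.1 therefore produces $x^{l+1}$ after finitely many null steps.*

*Proof* In both cases $\sup_k\zeta_k=0$, in the second by Lemma 3.3. Lemma 2.3 gives $\Psi(x^l,\cdot)\ge0$, and Lemma 2.1 applies. □

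We also recover the finite termination result [7, Theorem 3.7].

**Theorem 3.5** *Let $f$ be bounded from below, and replace the test in (B.2) by $\zeta_k>-\delta$ for some $\delta>0$. Then Algorithm 3.1 stops after finitely many inner and outer iterations at a point $x$ such that*

$$\operatorname{dist}\big(\partial_\epsilon g(x),\partial h(x)\big)<\sqrt\delta\quad\text{for some }\epsilon\in[0,\delta).$$

*Proof* Each call of the bundle method is finite by Lemma 3.3, whose proof does not involve the stopping test. By (3.1), each completed outer iteration lowers $f$ by at least $\mu\delta$, so there are only finitely many. At termination we have $\|d^k\|^2+\epsilon_k<\delta$ and $s\in\partial h(x)$, and (2.1) says that $s-d^k\in\partial_{\epsilon_k}g(x)$. □

With the exact test $\zeta_k=0$, the second case in Proposition 3.4 can occur even if $g$ is uniformly convex. The assertion in [7] that (S.2) always terminates needs this qualification, which does not affect Theorems 3.6 and 3.7 there. Endless inner loops in other inexact DC methods are discussed in [13].

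**Example 3.6** Let $n=1$, $g(y)=y^2+|y|$, $h=0$ and $x^0=0$, so that $\phi=g$. Use the subgradient $2y+1$ for $y\ge0$ and $2y-1$ for $y<0$. A subgradient computed at $y$ has linearization error $\alpha=y^2$, so $\alpha_j=0$ implies $v^j=1$. Hence $\epsilon_k=0$ forces $d^k=-1$, and $\zeta_k<0$ for all $k$. Since $0$ minimizes $\phi$, the test (B.3) never holds, and every step is a null step.

## 4 Concluding remarks

The main theorem of [7] follows from the descent estimate (3.1), the bound $\zeta_k\le\Psi(x,u)$ and the test in Lemma 2.1. The only limit taken along the iterates is that of a continuous function of $x^l$. The proof of Theorem 3.2 does not even use the optimality of the weights in (B.1), which matters only for the null steps.

The argument also has a quantitative form. By Lemmas 2.1 and 2.3, the function $\Delta(x):=-\inf_u\Psi(x,u)$ is finite and nonnegative, and it vanishes exactly at the critical points. It does not depend on any choice of subgradients. Each outer iteration lowers $f$ by at least $\mu\Delta(x^l)$. If $f$ is bounded from below, then $N$ completed outer iterations therefore give

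$$\min_{0\le l<N}\Delta(x^l)\le\frac{f(x^0)-\inf f}{\mu N}.$$
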